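# The Single-Kernel Surrogate of Robust Constrained Markov Games: When the Relaxation Is Harder than the Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust constrained Markov game, each agent faces one adversarial transition kernel for its reward and another for each of its $J$ costs. Chang et al. merge these adversaries into one and solve the resulting surrogate by a dual loop around robust dynamic programming. Each step of this loop is cheap. We determine what it costs to finish. With one agent and one constraint, computing the surrogate value is NP-hard on a class of instances whose *unrelaxed* problem is a linear program. On the same class, deciding whether the associated equilibrium, the Upper-RFNE, exists is NP-complete. For fixed $J$, grid search over the multipliers reaches accuracy $\varepsilon$ in time proportional to $\varepsilon^{-J}$, and this exponent is optimal under the Strong Exponential Time Hypothesis. Finding any point at which the dual loop rests takes polynomial time with one constraint and is CLS-complete with two. The lower bounds hold for every fixed discount factor and arbitrarily small fixed uncertainty.

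## 1 INTRODUCTION

Vehicle fleets and robot teams must keep within safety and energy budgets although their dynamics are known only approximately. Chang et al. [5] model such systems as robust constrained Markov games (RCMGs). An agent with $J$ constraints then plans against $J+1$ worst-case kernels. To simplify this task, they let a single kernel attack the combined payoff $R-\lambda^\top C$. For a fixed multiplier $\lambda$ this is an ordinary robust Markov decision process (MDP), and a dual loop adjusts $\lambda$.

However, the cost of evaluating one multiplier says little about the cost of finding the right one. We therefore ask: *does merging the adversaries make the problem easier?* We show that it can turn a linear program into an NP-hard problem.

The question raises three difficulties. First, the natural hardness reductions use many constraints, whereas applications often have one or two. Second, to attribute the hardness to the relaxation, we need instances whose exact problem is easy. Finally, the loop can stop at ties between actions or kernels, and direct simulations of circuits create spurious stopping points of this kind. Our contributions are as follows:

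- We show that an Upper-RFNE exists only where the surrogate is tight, and give a counterexample to the existence theorem of [5]. A weaker equilibrium, formed by rest points of the dual loop, always exists under Slater's condition (Theorem 4.4).
- We prove that the surrogate value and the existence of an Upper-RFNE are NP-complete to decide with one constraint, on instances whose exact problem is a linear program (Theorem 5.2). For every fixed $J$, we show that grid search has the optimal accuracy exponent under the Strong Exponential Time Hypothesis (Theorem 5.3).
- We prove that finding a rest point is polynomial for $J=1$ and CLS-complete for $J=2$ (Theorem 5.5). With two constraints, the dual loop is thus as hard as gradient descent on an arbitrary smooth function over a polytope.

## 2 RELATED WORK

**Robust Constrained MDPs and Games** Equilibria exist in constrained Markov games under Slater's condition [2] and in robust Markov games [13]. When the two features are combined, strong duality can fail [19], and the exact single-agent problem is NP-hard in general [14]. An adversary for the Lagrangian is used by Bossens [4] and in [5]. These works do not study the complexity of the single-kernel surrogate.

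**Few Nonconvex Directions** The surrogate resembles adjustable robust optimization [3] and disjunctive objectives in stochastic games [6]. Both are NP-hard when the number of constraints or objectives is part of the input. Quadratic programming is NP-hard with one negative eigenvalue [16]. Finding a KKT point of a quadratic program is CLS-complete [9], even with two negative eigenvalues [7]. These are the closest analogues of our thresholds. They do not apply here, because our objective must arise from a Markov model with a prescribed discount factor and small uncertainty.

**Circuits as Games** Gaubert and Vlassopoulos [10] represent ReLU networks by alternating zero-sum games, a device that we use for Theorem 5.3. For the other results we remove the alternation, by writing a network as a difference of convex circuits [21]. We also use Telgarsky's sawtooth [18], a monotone form of Yarotsky's approximation of the square [20], and the fact that a slightly biased source [17] can control a majority vote.

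## 3 PRELIMINARIES

**Robust Constrained Markov Games** We use the model of [5], with finite state space $\mathcal S$, finite action sets, discount factor $\gamma\in(0,1)$, initial distribution $\rho$, and stationary policies. The uncertainty set is $\mathcal P=\prod_{s,\mathbf a}\mathcal P(s,\mathbf a)$. Rewards and costs may depend on $(s,\mathbf a,s')$. Write $H=1/(1-\gamma)$ and $[t]_+=\max(t,0)$.

**Assumption 3.1.** All data are rational and given in binary. Each $\mathcal P(s,\mathbf a)$ is a nonempty polytope given by inequalities. Rewards and costs lie in $[-1,1]$, and all thresholds are zero.

The last sentence is a normalization: subtract $(1-\gamma)c_j$ from a cost with threshold $c_j$ and rescale. We allow state-dependent action sets, which can be padded with duplicates.

The dual loop holds the opponents fixed. We therefore fix one agent and its opponents' policies, and drop the agent index. Let $V^{\pi,P}$ and $\Lambda^{\pi,P}\in\mathbb R^J$ be its discounted reward and costs from $\rho$. Put $\bar V^\pi=\min_PV^{\pi,P}$ and $\bar\Lambda_j^\pi=\max_P\Lambda_j^{\pi,P}$. The *exact problem* is
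$$v=\max\{\bar V^\pi:\bar\Lambda_j^\pi\le0\text{ for all }j\}.$$
A profile in which every agent solves its exact problem is a *robust and feasible Nash equilibrium* (RFNE).

**The Surrogate** Let $L(\pi,P,\lambda)=V^{\pi,P}-\lambda^\top\Lambda^{\pi,P}$ and
$$\bar V^{SL}(\pi,\lambda)=\min_PL(\pi,P,\lambda),\qquad D(\lambda)=\max_\pi\bar V^{SL}(\pi,\lambda),\qquad U=\min_{\lambda\ge0}D(\lambda).$$
Thus $U$ is the value of problem (11) in [5]. A profile is an *Upper-RFNE* if each agent's policy, together with some multiplier, is a saddle point of its $\bar V^{SL}$ [5, Definition 4.2].

**Assumption 3.2** (Slater)**.** A margin $\xi\in(0,1]$ and a policy $\pi^\circ$ are given with $\bar\Lambda_j^{\pi^\circ}\le-\xi$ for all $j$.

Consequently,
$$L(\pi^\circ,P,\lambda)\ge\xi\|\lambda\|_1-H\quad\text{for all }P\text{ and }\lambda\ge0.\tag{1}$$
Since $D(0)\le H$, all minimizers of $D$ lie in $[0,B]^J$, where $B=(2H+J+2)/\xi$.

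**Robust Dynamic Programming** For an action $a$ of the agent, define
$$q_{sa}(\lambda,u,P)=\mathbf E\big[R-\lambda^\top C+\gamma u(s')\mid s,a\big],$$
averaging over the opponents' actions and over $s'\sim P$. The equation $u(s)=\max_a\min_Pq_{sa}(\lambda,u,P)$ has a unique solution $u_\lambda$, and $D(\lambda)=\rho^\top u_\lambda$ [12, 15]. Each $u_\lambda(s)$ is $H$-Lipschitz in $\lambda$ for the $\ell_1$ norm.

Call $(\pi,P)$ *$\alpha$-greedy* for $(\lambda,u)$ if, for all $s$, $a$ and $P'$,
$$q_{sa}(\lambda,u,P)\le u(s)+\alpha,\qquad\sum_{a'}\pi(a'|s)\,q_{sa'}(\lambda,u,P')\ge u(s)-\alpha.\tag{2}$$
Iterating these inequalities gives, for all $\pi'$ and $P'$,
$$L(\pi',P,\lambda)\le\rho^\top u+H\alpha,\qquad L(\pi,P',\lambda)\ge\rho^\top u-H\alpha.\tag{3}$$
For $(\lambda,u_\lambda)$ there is a $0$-greedy pair whose kernel is a vertex of $\mathcal P$.

## 4 THE SINGLE-KERNEL SURROGATE

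We first identify what the surrogate computes. Let $v(P)=\max\{V^{\pi,P}:\Lambda^{\pi,P}\le0\}$ be the value of an agent who is told the kernel.

**Proposition 4.1.** *(1) $U=\min_Pv(P)$, and a vertex of $\mathcal P$ attains the minimum. (2) $\bar V^{SL}$ has a saddle point if and only if $U=v$. Every Upper-RFNE is an RFNE.*

*Proof.* By (3), $D(\lambda)=\min_P\max_\pi L$, with the minimum attained at a vertex. Exchange the minima over $\lambda$ and $P$. Linear programming duality for constrained MDPs [1] gives $\min_\lambda\max_\pi L=v(P)$, which proves the first part.

Exchanging minima also shows that $\inf_{\lambda\ge0}\bar V^{SL}(\pi,\lambda)$ equals $\bar V^\pi$ if $\pi$ is robustly feasible, and $-\infty$ otherwise. Hence the max–inf of $\bar V^{SL}$ is $v$ and its min–max is $U$. Both are attained, so a saddle point exists exactly when they agree. Its policy then attains $v$. □

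**Example 4.2.** A single agent starts in one of two equally likely states and is absorbed after one step. In the first state it chooses $(R,C)=(-1,-1)$ with probability $x$, and $(0,0)$ otherwise. In the second, a coin with bias in $[\frac12-\eta,\frac12+\eta]$ pays $\pm(\frac12,1)$, where $0<\eta<\frac12$. Then
$$2D(\lambda)=[\lambda-1]_+-\eta|1-2\lambda|,\qquad2\bar V=-x-\eta,\qquad2\bar\Lambda=-x+2\eta.$$
Slater's condition holds at $x=1$, but $U=-\eta/2$ and $v=-3\eta/2$. No Upper-RFNE exists.

This contradicts Theorem 5.7 of [5]. Its proof (Lemma D.2 there) takes the set of optimal multipliers to be convex, whereas here that set is $\{0,1\}$. The following weaker notion describes where the dual loop can stop.

**Definition 4.3** (Rest point)**.** A triple $(\pi,P,\lambda)$ with $\lambda\ge0$ is an *$\varepsilon$-rest point* if
$$\max_{\pi'}L(\pi',P,\lambda)-\min_{P'}L(\pi,P',\lambda)\le\varepsilon,\tag{4}$$
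$$\Lambda_j^{\pi,P}\le\varepsilon\quad\text{and}\quad\lambda_j\Lambda_j^{\pi,P}\ge-\varepsilon\qquad\text{for all }j.\tag{5}$$

For $\varepsilon=0$, condition (4) says that $(\pi,P)$ solves the inner robust MDP. Condition (5) says that the update $\lambda\leftarrow[\lambda+\alpha\Lambda^{\pi,P}]_+$ does not move. This is the update of [5, Eq. (16)] with multiplier floor zero, where ties may be broken by mixing. Feasibility is guaranteed only under $P$.

**Theorem 4.4** (Existence)**.** *Suppose Assumption 3.2 holds with a common margin for every agent against all stationary opponents. Then there is a stationary profile in which each agent's policy belongs to an exact rest point.*

*Proof.* Give each agent a triple $(\pi,P,\lambda)$ with $\lambda\in[0,B]^J$. Map it to the triples consisting of a $0$-greedy pair for $(\lambda,u_\lambda)$ and a maximizer of $\lambda'\mapsto\lambda'^\top\Lambda^{\pi,P}$ over the box. These sets are nonempty and convex. The graph is closed, since $u_\lambda$ is continuous in $\lambda$ and in the opponents' policies. Kakutani's theorem gives a joint fixed point.

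At this point (4) holds with $\varepsilon=0$, and $\lambda_j\Lambda_j\ge0$ for all $j$. By (1), $\xi\|\lambda\|_1-H\le L(\pi,P,\lambda)\le H$. Thus $\lambda_j<B$, which forces $\Lambda_j\le0$. □

To compare the relaxation with the exact problem, we use a class on which the latter is easy.

**Definition 4.5** (Separated instance)**.** A one-agent instance is *separated* if its states split into $\mathcal S_c$ and $\mathcal S_u$ so that transitions from $\mathcal S_c$ are known, no kernel leaves $\mathcal S_u$, and each state of $\mathcal S_u$ has one action. It is *$\eta$-separated* if, in addition, each state has at most two actions and every uncertain transition is a coin with bias in $[\frac12-\eta,\frac12+\eta]$.

**Proposition 4.6.** *On separated instances, $v$ and an RFNE can be computed in polynomial time by linear programming.*

*Proof.* For the reward and for each cost, rectangularity gives a kernel that is worst from all states of $\mathcal S_u$ at once. These continuation values do not depend on $\pi$, and linear programs compute them (Appendix A). Using them as terminal payoffs turns the exact problem into an ordinary constrained MDP on $\mathcal S_c$ [1]. □

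## 5 METHODS

Fix any rational $\gamma\in(0,1)$ and $\eta\in(0,\frac12)$ for the lower bounds. They use one agent, and extend to more by adding agents with a single action. The basic operation is
$$M(a,b)=\frac{a+b}2+\eta|a-b|=\max_{|p-1/2|\le\eta}\big[pa+(1-p)b\big].$$
An *$M$-circuit* is a straight-line program with three kinds of gates: a rational affine function of $\lambda$, a nonnegative rational combination of earlier gates, and $M$ applied to two earlier gates. Its output $f$ is convex.

Fixing an admissible $p$ at each $M$ gate gives an affine function, which we call a *selection* of $f$. Every selection is at most $f$, and at each $\lambda$ some selection equals $f$. The next lemma lets the agent evaluate one circuit while nature evaluates another.

**Lemma 5.1.** *Given $M$-circuits $f,g$ in $J$ variables, one can construct in polynomial time a rational $\sigma\in(0,1]$ and an $\eta$-separated instance with Slater margin $1/(4J)$ such that*
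$$L(\pi,P,\lambda)=\frac1{2J}\sum_jx_j(\lambda_j-1)+\sigma\ell_\pi(\lambda)-\sigma\ell_P(\lambda).\tag{6}$$
*Here a policy freely chooses $x\in[0,1]^J$ and a selection $\ell_\pi$ of $f$, and a kernel freely chooses a selection $\ell_P$ of $g$. All partial derivatives of $\sigma\ell_\pi$ and $\sigma\ell_P$ are at most $1/(8J)$ in absolute value. In particular,*
$$D(\lambda)=\frac1{2J}\sum_j[\lambda_j-1]_++\sigma\big(f(\lambda)-g(\lambda)\big).\tag{7}$$

*Proof.* For each gate we build a state whose value, for the payoff $R-\lambda^\top C$, is a positive multiple of the gate's selection. We call this multiple its scale. Let $\bot$ be an absorbing state with zero payoffs.

- An affine gate $r-\lambda^\top c$ pays $(r,c)$, scaled into $[-1,1]$ by a power of $\frac12$, and moves to $\bot$.
- A gate $\sum_ia_if_i$ with input scales $\sigma_i$ moves to the state of $f_i$ with probability $a_i\sigma'/(\gamma\sigma_i)$, and otherwise to $\bot$. Its scale $\sigma'\le1$ is the largest power of $\frac12$ for which these probabilities sum to at most one.
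- For an $M$ gate, two states of the preceding kind bring the inputs to a common scale. A third state moves to them with probabilities $p$ and $1-p$.

Each scale is a power of $\frac12$, possibly times $\gamma$. Each gate increases the largest exponent by an amount linear in its description. All numbers therefore have polynomial length.

In the copy for $f$, the agent chooses between $p=\frac12\pm\eta$, and mixing gives the values in between. In the copy for $g$, payoffs are negated and nature chooses $p$. Bring both outputs to a common scale $\sigma_0\le1$.

For each $j$, add a state with two actions leading to $\bot$. One, played with probability $x_j$, has reward $-1$ and cost $-e_j$, where $e_j$ is the $j$-th unit vector. The other pays nothing. Let $\rho$ put mass $1/(2J)$ on each of these states, $1/(8J)$ on each output, and the rest on $\bot$.

This gives (6) with $\sigma=\sigma_0/(8J)$. A trajectory receives at most one nonzero payoff, which bounds the derivatives. Taking every $x_j=1$ gives costs at most $-1/(2J)+2/(8J)=-1/(4J)$. □

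Differences of $M$-circuits are closed under affine combinations, and
$$|f-g|=\tfrac1\eta M(f,g)-\tfrac1{2\eta}(f+g).$$
Hence every circuit of affine and absolute-value gates is a difference of two $M$-circuits of linear size. By (7), a positive multiple of any ReLU network is the surrogate dual on $[0,1]^J$ of a separated instance.

**Theorem 5.2** (One constraint)**.** *On $\eta$-separated instances with $J=1$, it is NP-complete to decide whether $U\le0$, and NP-complete to decide whether an Upper-RFNE exists.*

*Proof.* For membership, guess a vertex $P$ and compare $v(P)$ with $0$ or with $v$, using Propositions 4.1 and 4.6.

For hardness, take a 3-CNF formula on $n$ variables. Let $z_1=2\lambda-1$ and $z_{k+1}=3|z_k|-2$. For a literal $l$ of the $k$-th variable, put $z_l=z_k$ if $l$ is positive and $z_l=-z_k$ otherwise. Define
$$F(\lambda)=\sum_{\text{clauses }\mathsf C}\Big[\tfrac13-\sum_{l\in\mathsf C}[z_l]_+\Big]_+\ \ge0.$$

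Given a satisfying assignment, start from $z_{n+1}=0$ and set $z_k=\pm(z_{k+1}+2)/3$, with the sign given by the assignment. Then $\frac13\le|z_k|\le1$ for $k\le n$. This produces $\lambda\in[0,1]$ with $F(\lambda)=0$.

If the formula is unsatisfiable, then for any $\lambda$ the assignment "true if and only if $z_k>0$" falsifies some clause. All its literals have $z_l\le0$, so $F(\lambda)\ge\frac13$.

Write $F=f-g$ and apply Lemma 5.1. Then $U=0$ in the first case and $U\ge\sigma/3$ in the second. This proves the first claim.

For the second claim we also arrange $v=0$. Before applying the lemma, add $\kappa M(\lambda-1,1-\lambda)$ to both $f$ and $g$, using new gates, with $\kappa=F(1)/(4\eta)$. The difference is still $F$. Nature's new coin adds $\sigma\kappa(2p-1)$ to both $V$ and $\Lambda$, so it does not affect $L$ at $\lambda=1$.

Given $\pi$, take a kernel minimizing $L(\pi,\cdot,1)$. Set the new coin low when evaluating the reward, and high when evaluating the cost. This shows
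$$\bar V^\pi-\bar\Lambda^\pi\le D(1)-4\eta\sigma\kappa=0.$$
Finally, prepend a state at which the agent either quits to $\bot$ or enters according to $\rho$. The inequality $\bar V^\pi\le\bar\Lambda^\pi$ persists, so quitting is optimal and $v=0$. The dual becomes $\gamma\max(0,D)=\gamma D$, and the Slater margin becomes $\gamma/4$. By Proposition 4.1, an Upper-RFNE exists exactly when the formula is satisfiable. □

In a satisfiable instance, every optimal multiplier encodes a satisfying assignment. Finding one is therefore NP-hard even when the relaxation is promised to be tight.

Theorem 5.2 concerns high accuracy. At moderate accuracy one can try all multipliers on a grid. On general instances, this is essentially optimal (see Appendix B).

**Theorem 5.3** (Accuracy exponent)**.** *Fix $J\ge1$.*

1. *$U$ can be approximated within $\varepsilon\le1$ by solving $O((HB/\varepsilon)^J)$ robust MDPs to accuracy $\varepsilon/2$.*
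2. *Consider one-agent instances with Slater margin $1/J$ and uncertainty sets of total-variation diameter at most $\eta$. Suppose $U$ can be approximated within $\varepsilon$ on these instances in time $\varepsilon^{-(J-\alpha)}\operatorname{poly}(\mathrm{size})$, for some $\alpha\in(0,J)$. Then CNF-SAT on $n$ variables can be solved in time $2^{(1-\alpha/(2J))n}\operatorname{poly}(\mathrm{size})$, contrary to the Strong Exponential Time Hypothesis [11].*

We now turn to rest points, where the identity (7) is not enough. The circuits $f$ and $g$ share kinks that cancel in their difference. At such a kink the agent and nature can break ties differently, so the loop can rest where $D$ is strictly monotone. We must make $f$ and $g$ separately close to smooth functions.

For $w>0$, define the smoothed maximum
$$S_w(a,b)=\begin{cases}\dfrac{a+b}2+\dfrac{(a-b)^2}{4w}+\dfrac w4,&|a-b|\le w,\\[4pt]\max(a,b),&\text{otherwise.}\end{cases}$$
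An *$S$-circuit* is defined like an $M$-circuit, with $S_w$ in place of $M$ and $w$ given in binary.

**Lemma 5.4.** *The output $\tilde f$ of an $S$-circuit is convex, and its gradient has a Lipschitz constant computable in polynomial time. Given $\zeta>0$ in binary, one can construct in polynomial time an $M$-circuit $f$ with $|f-\tilde f|\le\zeta$ on $[-1,2]^J$.*

The smoothness of $\tilde f$ does not depend on $\zeta$. For small $\zeta$, every nearly active selection of $f$ therefore has nearly the slope of $\tilde f$, however ties are broken. This gives the lower bound in the following classification. Recall that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is the class for which gradient descent is complete [8]. The proofs are in Appendices C and D.

**Theorem 5.5** (Rest points)**.** *Consider the problem of finding an $\varepsilon$-rest point, with $\varepsilon\in(0,1]$ given in binary.*

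1. *For $J=1$, it can be solved in time polynomial in the instance size, $H$ and $\log(1/\varepsilon)$.*
2. *For arbitrary $J$, it belongs to CLS. It can also be solved by a number of projected gradient steps polynomial in the instance size, $H$, $1/\xi$ and $1/\varepsilon$.*
3. *For $J=2$, it is CLS-hard on $\eta$-separated instances.*

## 6 DISCUSSIONS

With one kernel per objective, the Lagrangian is affine in $\lambda$ and its dual is convex. Merging the kernels restores a Bellman equation but gives up this convexity. Our results measure that exchange: on separated instances, it replaces a linear program by a problem that is globally hard with one multiplier and locally hard with two.

**Uncertainty Set Modeling** An interval around a fair coin is a total-variation, $\chi^2$ or KL ball on the nominal support. Theorems 5.2 and 5.5(3) therefore apply to these families when radii may depend on the state. Unrestricted contamination is easier if payoffs do not depend on the next state. Nature then sends all free mass to one minimizer of $u_\lambda$. Only $|\mathcal S|$ kernels need to be tried in Proposition 4.1, so $|\mathcal S|$ linear programs compute $U$.

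**Scope** The NP- and CLS-hardness results use exponentially small accuracy. Theorems 5.3(1) and 5.5(2) show that inverse-polynomial accuracy is tractable in those settings. The instances of Theorem 5.3(2) are not separated. Our algorithms solve the dual loop against fixed opponents, and we make no convergence claim for the outer best-response iteration.

# Supplementary Materials

## A PRELIMINARIES

We use two results of Fearnley, Goldberg, Hollender and Savani.

**Theorem A.1** ([8])**.** *Let $X$ be a nonempty bounded rational polytope. Let $G$ and $\nabla G$ be Lipschitz on $X$ with a given constant, and computed by circuits over $\{+,-,\times,\max,\min\}$ of bounded multiplicative depth. Given $\beta>0$ in binary, finding $x\in X$ with*
$$\nabla G(x)^\top(x'-x)\ge-\beta\quad\text{for all }x'\in X\tag{8}$$
*is in CLS.*

This follows from membership of their KKT problem, with the tolerance divided by a bound on the diameter of $X$.

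A *truncated linear circuit* $\mathcal C$ has two inputs, one output, and gates $x_k=\mathsf T(ax_i+bx_j+c)$ with rational coefficients, where $\mathsf T(t)=[t]_+-[t-1]_+$. A *$\delta$-perturbation* adds a number in $[-\delta,\delta]$ to the constant of each gate. Let $\partial_\delta\mathcal C(y)$ be the convex hull of the gradients at $y$ of those $\delta$-perturbations that are differentiable there.

**Theorem A.2** ([9])**.** *Given $\mathcal C$ and $\delta,\varepsilon_0>0$ in binary, it is CLS-hard to find $y\in[0,1]^2$ for which some $d\in\partial_\delta\mathcal C(y)$ satisfies*
$$y_j>0\Rightarrow d_j\le\varepsilon_0,\qquad y_j<1\Rightarrow d_j\ge-\varepsilon_0\qquad(j=1,2).\tag{9}$$

We also use that evaluating a fixed policy against the worst kernel is a linear program. Its variables are the state occupancies $m_s\ge0$ and the vectors $m_sP(\cdot|s,\mathbf a)\in m_s\mathcal P(s,\mathbf a)$. The flow equations and the objective are linear in them. In particular, Assumption 3.2 and Definition 4.3 can be checked in polynomial time.

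## B PROOF OF THE ACCURACY EXPONENT

*Proof of Theorem 5.3.* For part 1, $D$ is $H$-Lipschitz for the $\ell_1$ norm. A grid of mesh $\varepsilon/(2JH)$ on $[0,B]^J$ therefore suffices.

For part 2, we use two kinds of states besides $\bot$. At a *max state*, the agent chooses a listed successor $y_i$ and receives a reward $r_i$. Its value is $\max_i(r_i+\gamma u_\lambda(y_i))$. At a *min state*, the process moves to $\bot$ without payoff with probability $1-\eta$. Nature distributes the remaining mass over listed successors $y_i$, with transition rewards $r_i$. Its value is $\eta\min_i(r_i+\gamma u_\lambda(y_i))$.

Fix an integer $b$, and put $k=2^b$ and $\beta=\gamma^2\eta/(4k)$. For nonempty $X\subseteq\{0,\dots,k-1\}$, define
$$Z_X(z)=4k\min_{m\in X}|z-m/k|.$$
Write $Z$ when $X$ is the full set.

Suppose two states have values $\pm\sigma z$ with $0<\sigma\le1$. We can then build states with values $\pm\beta\sigma Z_X(z)$. For the plus sign, max states compute $\gamma\sigma|z-m/k|$ and a min state combines them. For the minus sign, min states compute $-\gamma\eta\sigma|z-m/k|$ and a max state combines them. The rewards used are $0$ and $\pm\gamma\sigma m/k$.

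Given a CNF formula, add fewer than $Jb$ dummy variables so that $n=Jdb$. Split the variables into blocks $(j,t)$ of size $b$, with $j\le J$ and $t\le d$. Identify the assignments of a block with $\{0,\dots,k-1\}$.

Let $z_{j,1}=\lambda_j$ and $z_{j,t+1}=Z(z_{j,t})$. States that pay cost $\mp e_j$ and stop have values $\pm\lambda_j$. By induction we obtain states with values $\pm\beta^{t-1}z_{j,t}$.

For a literal $l$ in block $(j_l,t_l)$, let $X_l$ be the block assignments that satisfy it. Build a state with value $\beta^{t_l}Y_l$, where $Y_l=Z_{X_l}(z_{j_l,t_l})$. Each clause is a min state over its literals, with transition rewards $-\gamma\beta^{t_l}$. At the initial state the agent either chooses a clause, or stops with reward $-1$ and all costs $-1/J$. Stopping gives the Slater margin, and
$$D(\lambda)=\max\Big\{\frac{\|\lambda\|_1}J-1,\ \ \gamma^2\eta\max_{\mathsf C}\min_{l\in\mathsf C}\beta^{t_l}(Y_l-1)\Big\}.$$

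If $(m_{j,t})$ is a satisfying assignment, set $z_{j,d+1}=0$ and $z_{j,t}=m_{j,t}/k+z_{j,t+1}/(4k)$. These numbers lie in $[0,1]$ and obey the recursion. Every true literal has $Y_l\le1$, so $U\le0$.

If the formula is unsatisfiable, take any $\lambda$ and let $m_{j,t}/k$ be a nearest center to $z_{j,t}$. All other centers are at distance at least $1/(2k)$. Every literal that is false under this assignment thus has $Y_l\ge2$. Some clause contains only false literals, so $U\ge\gamma^2\eta\beta^d$.

Accuracy $\varepsilon=\gamma^2\eta\beta^d/3$ separates the two cases, and
$$\log_2\varepsilon^{-(J-\alpha)}=n\Big(1-\frac\alpha J\Big)\Big(1+\frac{\log_2(4/(\gamma^2\eta))}b\Big)+O(1).$$
For a large enough constant $b$, this is at most $(1-\alpha/(2J))n+O(1)$. The instance has polynomial size. □

## C HARDNESS OF REST POINTS

### C.1 SMOOTH CIRCUITS

*Proof of Lemma 5.4.* The function $S_w$ is convex and nondecreasing in both arguments. Its partial derivatives sum to one and are $O(1/w)$-Lipschitz. Induction over the gates gives convexity of $\tilde f$. It also gives bounds of polynomial bit length on all gate values on the box, on their gradients, and on the Lipschitz constants of those gradients.

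We next approximate $S_w$ using maxima. The key identity is
$$S_w(a,b)=S_{w/4}\Big(\max(a,b),\ \frac{a+b}2+\frac w4\Big).\tag{10}$$
To check it, put $z=|a-b|$ and $m=(a+b)/2$. The new arguments have mean $m+z/4+w/8$ and difference $z'=z/2-w/4$. If $z\ge w$, then $z'\ge w/4$ and both sides equal $\max(a,b)$. If $z\le w$, then $|z'|\le w/4$ and the right side is
$$m+\frac z4+\frac w8+\frac{z'^2}w+\frac w{16}=m+\frac{z^2}{4w}+\frac w4.$$
Also, $0\le S_w-\max\le w/4$. Applying (10) $n$ times and then taking a maximum therefore approximates $S_w$ within $w4^{-n}$.

It remains to approximate a maximum by $M$ gates. For odd $r$ and $0\le i\le t\le r$, define
$$X_{r,i}=\begin{cases}a,&i>r/2,\\b,&i<r/2,\end{cases}\qquad X_{t,i}=M(X_{t+1,i+1},X_{t+1,i})\quad(t<r).$$
If $a\ge b$, backward induction shows that $X_{t,i}$ is nondecreasing in $i$. Every gate then uses $p=\frac12+\eta$. The other case is symmetric, so
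$$X_{0,0}=(1-\nu)\max(a,b)+\nu\min(a,b),$$
where $\nu=\Pr[\mathrm{Bin}(r,\frac12+\eta)<r/2]\le e^{-2\eta^2r}$ by Hoeffding's inequality.

Substitute this circuit for the $n+1$ maxima. Each stage of the resulting gadget is $1$-Lipschitz in the supremum norm. If $|a|,|b|\le Q$, the two arguments in the exact recursion always differ by at most $2Q+w$. The gadget thus has $O(nr^2)$ gates and error at most
$$w4^{-n}+(n+1)(2Q+w)e^{-2\eta^2r}.$$

Let $Q$ bound all gates of the $S$-circuit on the box, and replace each $S_w$ by the gadget. The linear gates amplify errors by a total factor of polynomial bit length, independent of $n$ and $r$. Polynomial $n$ and $r$ therefore give total error at most $\zeta$. □

**Lemma C.1.** *Given $\mathcal C$ and $\delta$, one can construct in polynomial time $S$-circuits $\tilde f,\tilde g$ such that $\tilde F=\tilde f-\tilde g$ satisfies $\nabla\tilde F(y)\in\partial_\delta\mathcal C(y)$ for every $y$.*

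*Proof.* Let $A$ bound the absolute values of the coefficients of $\mathcal C$, and put $w=\min\{1/4,\delta/(2+6A)\}$. Obtain $\tilde F$ by replacing $\mathsf T$ with
$$\mathsf T_w(t)=S_w(t,0)-S_w(t-1,0).$$
Since $S_w(f-g,0)=S_w(f,g)-g$, induction expresses $\tilde F$ as a difference of $S$-circuits of linear size.

We have $|\mathsf T_w-\mathsf T|\le w/4$ and $0\le\mathsf T_w'\le1$. The derivative is $1$ on $[w,1-w]$ and $0$ outside $(-w,1+w)$.

Fix $y$, and let $t_k$ be the argument of the $k$-th smoothed gate. Draw independent bits $\omega_k$ with means $\mathsf T_w'(t_k)$. For each outcome of positive probability, choose $t_k'$ within $2w$ of $t_k$, with $t_k'\in(0,1)$ if $\omega_k=1$ and $t_k'\notin[0,1]$ otherwise. Then $|\mathsf T(t_k')-\mathsf T_w(t_k)|\le3w$.

Perturb the gates of $\mathcal C$ in order so that their arguments at $y$ equal $t_k'$. Each constant changes by at most $2w+6Aw\le\delta$. The perturbed circuit is affine near $y$, with gate slopes $\omega_k$. By the chain rule, the gradient of a circuit is multilinear in its gate slopes. The expected gradient is therefore $\nabla\tilde F(y)$. □

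### C.2 THE REDUCTION

*Proof of Theorem 5.5(3).* Take an instance of Theorem A.2, where we may assume $\varepsilon_0\le1$, and apply Lemma C.1. Let $K\ge1$ be a Lipschitz constant of $\nabla\tilde f$ and $\nabla\tilde g$ in the supremum norm. Put
$$\theta=\frac{\varepsilon_0}{8K},\qquad\zeta=\frac{\theta^2}6.$$
Lemma 5.4 gives $M$-circuits $f,g$ within $\zeta$ of $\tilde f,\tilde g$ on $[-1,2]^2$. Apply Lemma 5.1 and set $\varepsilon=\sigma\zeta$.

Let $(\pi,P,\lambda)$ be an $\varepsilon$-rest point, and put $a=\nabla\ell_\pi$ and $b=\nabla\ell_P$. By (6), condition (4) reads
$$\frac14\sum_j\big([\lambda_j-1]_+-x_j(\lambda_j-1)\big)+\sigma(f-\ell_\pi)(\lambda)+\sigma(g-\ell_P)(\lambda)\le\varepsilon.\tag{11}$$
Every summand is nonnegative. Moreover,
$$-\Lambda_j=x_j/4+\sigma(a_j-b_j),\qquad|\sigma(a_j-b_j)|\le1/8.\tag{12}$$

First we locate $\lambda$. If $\lambda_j>1+\theta$, then (11) gives $1-x_j\le4\varepsilon/\theta\le1/4$. By (12), $\Lambda_j\le-1/16$, which contradicts (5). Hence $\lambda\in[0,1+\theta]^2$.

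Next we compare slopes. On $[-1,2]^2$ we have $\ell_\pi\le\tilde f+\zeta$, while (11) gives $\ell_\pi(\lambda)\ge\tilde f(\lambda)-2\zeta$. Thus
$$\pm\theta a_j\le\tilde f(\lambda\pm\theta e_j)-\tilde f(\lambda)+3\zeta\le\pm\theta\,\partial_j\tilde f(\lambda)+K\theta^2.$$
So $|a_j-\partial_j\tilde f(\lambda)|\le K\theta$, and likewise $|b_j-\partial_j\tilde g(\lambda)|\le K\theta$.

Set $y_j=0$ if $\lambda_j\le\theta$, set $y_j=1$ if $\lambda_j\ge1-\theta$, and set $y_j=\lambda_j$ otherwise. Then $\|y-\lambda\|_\infty\le\theta$, so
$$|a_j-b_j-\partial_j\tilde F(y)|\le4K\theta=\varepsilon_0/2.\tag{13}$$

If $y_j>0$, then $\lambda_j>\theta$, and (5) gives $-\Lambda_j\le\varepsilon/\theta$. By (12), $a_j-b_j\le\zeta/\theta\le\varepsilon_0/2$.

If $y_j<1$, then $\lambda_j<1-\theta$, and (11) gives $x_j/4\le\varepsilon/\theta$. By (5) and (12), $a_j-b_j\ge-\zeta-\zeta/\theta\ge-\varepsilon_0/2$.

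Together with (13), these bounds give (9) for $d=\nabla\tilde F(y)\in\partial_\delta\mathcal C(y)$. □

## D COMPUTING REST POINTS

### D.1 ONE CONSTRAINT

*Proof of Theorem 5.5(1).* Put $\alpha=\varepsilon/(4H)$. For a given $\lambda$, value iteration with rounding approximates $u_\lambda$ within $\alpha/2$ in the stated time. A greedy policy and a minimizing kernel for this approximation are $\alpha$-greedy for $(\lambda,u_\lambda)$. Their cost $\Lambda$ is found by solving a linear system.

If the pair at $\lambda=0$ has $\Lambda\le0$, return it. At $\lambda=B$, inequalities (1) and (3) give $L>H$, so $\Lambda<0$. Bisection now yields multipliers $\lambda_-,\lambda_+$ at distance at most $\alpha/(2H)$ whose pairs have $\Lambda>0$ and $\Lambda\le0$, respectively.

The quantity $q_{sa}(\lambda,u_\lambda,P)-u_\lambda(s)$ is $2H$-Lipschitz in $\lambda$. Both pairs are therefore $2\alpha$-greedy for $(\lambda_+,u_{\lambda_+})$. The first condition in (2) is convex in $P$, and the second is convex in $\pi$. Hence the whole segment between the pairs is $2\alpha$-greedy and satisfies (4).

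Parametrize this segment by $[0,1]$. The one-step law of actions and next state is $4$-Lipschitz in $\ell_1$, so $\Lambda$ is $4H^2$-Lipschitz. A second bisection finds a pair with $|\Lambda|\le\varepsilon/B$. With the multiplier $\lambda_+$, it satisfies (5). □

### D.2 ANY NUMBER OF CONSTRAINTS

*Proof of Theorem 5.5(2).* Put
$$Q=H(3+JB),\qquad\tau=\frac\varepsilon{4H^2},\qquad\theta=\frac\varepsilon{4BH|\mathcal S|},\qquad\beta=\frac{\varepsilon\theta}{4H}.$$
On $X=[0,B]^J\times[-Q,Q]^{\mathcal S}\times\mathcal P$, define
$$G(\lambda,u,P)=\sum_s(\rho(s)+\theta)u(s)+\frac1{2\tau}\sum_{s,a}\big[q_{sa}(\lambda,u,P)-u(s)\big]_+^2.$$
This function satisfies the hypotheses of Theorem A.1. Its range, its smoothness constant and the diameter of $X$ are polynomial in the instance size, $H$, $1/\xi$ and $1/\varepsilon$. By the standard descent bound, projected gradient descent reaches (8) in polynomially many steps. It remains to turn a point satisfying (8) into a rest point.

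*Occupancies.* Let $\mu_{sa}=[q_{sa}-u(s)]_+/\tau$ and $m_s=\sum_a\mu_{sa}$. With transitions averaged over the opponents' actions,
$$d_s:=\frac{\partial G}{\partial u(s)}=\rho(s)+\theta+\gamma\sum_{s',a}\mu_{s'a}P(s|s',a)-m_s.$$
Note that $|q_{sa}|\le1+JB+\gamma Q=Q-2$. If $u(s)>Q-1$, then $m_s=0$ and $d_s>0$. Otherwise, raising $u(s)$ by one in (8) gives $d_s\ge-\beta$. Summing over $s$ yields $\|\mu\|_1\le2H$, and hence
$$q_{sa}\le u(s)+2H\tau=u(s)+\varepsilon/(2H).\tag{14}$$
In particular $u(s)\ge-Q+1$, and lowering $u(s)$ by one gives $d_s\le\beta$. Thus $m_s\ge\theta/2$.

Define $\pi(a|s)=\mu_{sa}/m_s$. Then $\mu$ solves the flow equations of $(\pi,P)$ with initial vector $\rho+\theta\mathbf1-d$. Its $\ell_1$ distance from the true occupancy measure is at most $2H|\mathcal S|\theta=\varepsilon/(2B)$.

*Condition (4).* In (8), replace the rows of $P$ at one state $s$ by those of any $P'$. Since $q_{sa}$ is affine in the kernel,
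$$\sum_a\mu_{sa}\big(q_{sa}(\lambda,u,P')-q_{sa}(\lambda,u,P)\big)\ge-\beta.$$
Whenever $\mu_{sa}>0$, we have $q_{sa}(\lambda,u,P)\ge u(s)$. Therefore
$$\sum_a\pi(a|s)q_{sa}(\lambda,u,P')\ge u(s)-2\beta/\theta=u(s)-\varepsilon/(2H).$$
With (14), the pair is $\varepsilon/(2H)$-greedy for $(\lambda,u)$, and (3) gives (4).

*Condition (5).* The number $\hat\Lambda_j=-\partial G/\partial\lambda_j$ is the $j$-th cost of $\mu$, so $|\hat\Lambda_j-\Lambda_j^{\pi,P}|\le\varepsilon/(2B)$. Setting $\lambda_j$ to zero in (8) gives $\lambda_j\hat\Lambda_j\ge-\beta$. Hence $\lambda_j\Lambda_j^{\pi,P}\ge-\varepsilon$. By (1) and (4),
$$\xi\|\lambda\|_1-H\le L(\pi,P,\lambda)+\varepsilon\le H+J+1,$$
so $\|\lambda\|_1\le B-1$. We may therefore raise $\lambda_j$ by one in (8). This gives $\hat\Lambda_j\le\beta$, and thus $\Lambda_j^{\pi,P}\le\varepsilon$. □
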